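\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Can a secret feedback law expose false data injection?\\ A sharp smoothness threshold for linear Gaussian plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
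This article determines how much protection against false data injection is gained by keeping a deterministic, time-invariant feedback law secret. The plant is linear and fully observed, with Gaussian noise of known covariance. The attacker knows the plant, reads the true state, and rewrites every report causally, but sees neither the law nor the inputs. The law is a stabilizing gain from a known compact set plus a bounded $\beta$-H\"older function of the last $W$ reports, which have $N$ coordinates in total. If $\beta>N/2$, and in particular if the law is linear, secrecy fails. After watching for a finite time, one attack replaces the noise in the reports by synthetic noise forever, up to an arbitrarily small mean-square error, and its Kullback--Leibler divergence over the \emph{infinite} horizon is arbitrarily small. If $\beta<N/2$, a law drawn once at random, arbitrarily close to a linear one, admits a detector with non-asymptotic guarantees against every causal attacker. For every $\beta$, the minimax energy that can be injected undetected into the actuated directions by time $T$ is $T^{\min\{1,\,1/2+\beta/N\}}$, up to logarithmic factors.
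\end{abstract}

\section{Introduction}\label{sec:intro}

An attacker who controls the sensors of a cyber-physical system (CPS), and who knows both the plant and a deterministic controller, cannot be detected. It simulates the closed loop and reports the simulation. The defender must therefore know something that the attacker does not. Dynamic watermarking creates such knowledge by adding private noise to every control action. A more convenient option is to leave the controller deterministic and simply keep it secret.

The second option is the threat model of Das, Ghosh and Chatterjee \cite{DGC}. Their attacker knows the plant and the detector, does not know the feedback gain, and may lie dormant and learn before it acts. They ask whether its attacks can be detected in finite time with high probability. Their false negative guarantee concerns attacks whose amplitude exceeds a threshold, and they leave open the stealthy attacks that stay below it.

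There is good reason to expect secrecy to help against stealthy attacks. The attacker sees the input only through the process noise. After $t$ steps its estimate of the gain has squared error of order $1/t$, and these errors are not summable. A simulation built on that estimate should eventually be noticed by a defender who knows the true gain. We show that a better attack exists, which pays for its estimation error \emph{once}. We then find how rough a secret feedback law must be to defeat this attack and all others.

\subsection*{Related work}
Watermarking was introduced against replay attacks in \cite{MS}. Satchidanandan and Kumar \cite{SK} showed, for several classes of linear systems, that it forces every undetected sensor attack to have zero power. We use their measure of distortion, and their idea of conditioning on what the attacker knows. Finite-sample watermark tests appear in \cite{HPVA}. These methods and moving-target defenses \cite{WS} use randomness that is renewed over time. Recent alternatives include distributionally robust passive detection \cite{DG} and the protection of selected controller signals \cite{Kim}.

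For informed attackers, linear transformations of the innovations were studied in \cite{GSJS}, and Kullback--Leibler stealthiness in \cite{BPG}. Attackers who must first identify the system appear in \cite{YM,KKFJ,RKF}. The learning-based attacks of \cite{KKFJ,RKF} are the closest to ours. There the secret is the plant, the attacker simulates an estimated model, and the probability or duration of deception is bounded in terms of the quality of the estimate. We know of no earlier attack on a secret controller with bounded divergence over an infinite horizon, and of no earlier smoothness threshold for security.

Several ingredients are classical. Resampling data while holding a sufficient statistic fixed is treated in \cite{EL}. That samples can be manufactured without learning their distribution is the theme of sample amplification \cite{AGSV}. Lemma~\ref{lem:energy} is a form of the energy inequality for least-mean-squares prediction \cite{CLW,HSK}. Smoothness $N/2$ is the known boundary for embedding H\"older spaces in reproducing kernel Hilbert spaces with bounded kernels \cite{SS}, and random sums of bumps are standard in nonparametric lower bounds \cite{Tsy}.

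\subsection*{Contributions of the article}
All results concern fully observed linear plants with Gaussian noise of known covariance.
\begin{itemize}
\item[$\circ$] \textbf{A perpetual attack on smooth secret laws.} For $\beta>N/2$, an attacker who does not know the law can imitate forever any memoryless linear attack that preserves the noise distribution. Every detector then raises an alarm with almost the same probability as in honest operation (Theorem~\ref{th:forever}). This covers the secret gain of \cite{DGC}.
\item[$\circ$] \textbf{A detector for rough secret laws.} For $\beta<N/2$, one randomly drawn law and one detector work for all time. The probability of ever raising a false alarm is at most $\delta$. With probability $1-\delta$, the undetected energy in the actuated directions is $O\bigl(T^{1/2+\beta/N}\ln^8(2T/\delta)\bigr)$ for all $T$ (Theorem~\ref{th:detector}). Nothing is assumed about the amplitude or the timing of the attack.
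\item[$\circ$] \textbf{Optimality.} No choice of law in the class, and no detector, improves the exponent (Theorem~\ref{th:lower} and Corollary~\ref{cor:minimax}).
\end{itemize}

\subsection*{Organization}
\S\ref{sec:prelim} states the problem. \S\ref{sec:algs} describes the attack and the detector. The main results are in \S\ref{sec:attack} and \S\ref{sec:defense}. Appendix~\ref{app:analysis} contains auxiliary lemmas, and Appendices~\ref{app:attack} and~\ref{app:defense} contain the proofs of the main results.

\subsection*{Notations and symbols}
We write $\norm{\cdot}$ for the Euclidean or $\ell^2$ norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. An \emph{array} is a matrix with $d$ rows and at most countably many columns. It is \emph{standard} if its entries are independent $\cN(0,1)$ variables. The H\"older norm $\norm{\gamma}_\beta$ is the maximum of the supremum norms of the partial derivatives of order at most $\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-H\"older seminorms of those of order $\lceil\beta\rceil-1$. Thus $\beta=1$ means bounded and Lipschitz. The constant $C$ may change from line to line, and depends only on the data $(A,B,\cK,W,\beta,L)$ introduced below.

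\section{Preliminaries}\label{sec:prelim}

\subsection{System description and problem statement}
The plant and the reports are
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad z_t=x_t+v_t,
\end{equation}
where $x_t\in\R^d$, $u_t\in\R^m$, and $v_t$ is chosen by the attacker. We set $x_t=z_t=0$ for $t\le0$.

\begin{assum}\label{as:main}
The noise vectors $w_t$ are independent $\cN(0,\Sigma)$ with known $\Sigma\succ0$, and $B$ has full column rank. After linear changes of the state and input coordinates, $\Sigma=I_d$ and $B^\top B=I_m$.
\end{assum}

The controller acts on the last $W\ge1$ reports:\footnote{In \cite{DGC} the corrupted sample is described as the controller's data, while the analysis applies the gain to the true state. Here the loop is always closed on the reports.}
\[
u_t=g(p_t),\qquad p_t:=(z_t,\dots,z_{t-W+1})\in\R^N,\qquad N:=Wd.
\]

\begin{defn}\label{def:class}
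Let $\cK$ be a nonempty compact set of gains $K$ for which $A+BK$ is Schur stable. Let $\beta>0$ and $L\ge0$. The class $\cG$ consists of the laws
\[
g(p_t)=Kz_t+\gamma(p_t),\qquad K\in\cK,\quad \gamma:\R^N\to\R^m,\quad\norm{\gamma}_\beta\le L .
\]
\end{defn}

The case $L=0$ is a secret linear gain. The defender can compute the residual
\begin{equation}\label{eq:residual}
r_t:=z_t-Az_{t-1}-Bu_{t-1}=w_t+a_t,\qquad a_t:=v_t-Av_{t-1}.
\end{equation}
As in \cite{SK}, we measure an attack by the signal $a_t$ that it adds to the noise. Its energy in the actuated directions is
\[
\cE_T:=\sum_{t=1}^T\norm{B^\top a_t}^2 .
\]

\begin{rem}\label{rem:unactuated}
If $m=d$, then $\cE_T=\sum_{t\le T}\norm{a_t}^2$. If in addition $A$ is Schur stable, then $\cE_T$ and $\sum_{t\le T}\norm{v_t}^2$ agree up to constant factors. If $m<d$, no controller can protect the remaining directions. Indeed, the attacker knows $(I-BB^\top)w_t=(I-BB^\top)(x_t-Ax_{t-1})$, and it can reverse the sign of this component without changing the distribution of the reports.
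\end{rem}

This article answers the following question.
\begin{quote}
\textsf{Q:} For which classes $\cG$ can the secrecy of $g$ force every undetected attack to have $\cE_T=o(T)$, and how small can $\cE_T$ be made?
\end{quote}

\subsection{Data available to defenders and attackers}
\textit{Defenders:} A \emph{design} consists of a probability distribution on $\cG$ and a detector. The law $g$ is drawn once, independently of the noise, and is never changed. The detector is an alarm time $\tau\in\{1,2,\dots,\infty\}$ such that $\{\tau\le t\}$ is determined by $g$, by $z_1,\dots,z_t$, and by independent private randomness.

\textit{Attackers:} The attacker knows $A$, $B$, $\cG$ and the design, but does not see $g$ or the inputs. An \emph{attack} is any rule that makes $z_t$ a measurable function of $x_1,\dots,x_t$ and of an independent random seed. \emph{Honest operation} is the rule $z_t=x_t$. Letting the attacker see the alarm would change nothing, since only its behavior before the alarm matters.

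For a fixed $g$, let $P_g$ and $Q_g$ be the distributions of the entire sequence $(z_t)_{t\ge1}$ in honest operation and under the attack being discussed. A superscript $T$ denotes the marginal on the first $T$ reports.

\section{An attack and a detector: intuition and discussions}\label{sec:algs}

\subsection{Key intuition behind the attack}
Suppose that $Bu_t=\Theta\varphi_t$, where $\Theta$ is a secret array and the feature vector $\varphi_t$ is a known function of the reports. The attacker observes
\[
s_{t+1}:=x_{t+1}-Ax_t=\Theta\varphi_t+w_{t+1}.
\]
Imagine that it also holds one noisy copy $R=\Theta+Z$ of the secret, with $Z$ standard. We call $R$ the \emph{reservoir}. The difference $s_{t+1}-R\varphi_t$ is pure noise, with a distribution that does not involve $\Theta$. It is also independent of the sufficient statistic $R+s_{t+1}\varphi_t^\top$.

The attacker may therefore resample the difference while keeping that statistic fixed. The outcome is a forged sample with exactly the right distribution, together with a new reservoir that is as accurate as the old one and independent of the forgery. The reservoir is never used up.

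In reality the attacker must build its first reservoir from an estimate $\widehat\Theta$. The resulting bias leaks into the reports, but the total squared leakage over all time is at most $\norm{\widehat\Theta-\Theta}_F^2$.

\subsection{The attack algorithm}
\begin{alg}[Reservoir attack]\label{alg:attack}
The data are a watching time $n\ge0$, a $d\times d$ matrix $\Gamma$ with $\norm{\Gamma}\le1$, features $\varphi_t\in\ell^2$ depending on $z_1,\dots,z_t$, and an array $\widehat\Theta$ of finite Frobenius norm depending on $z_1,\dots,z_n$. Put $F:=(I-\Gamma\Gamma^\top)^{1/2}$ and $k_t:=\norm{\varphi_t}^2$.
\begin{enumerate}
\item Report $z_t=x_t$ for $t\le n$. Draw a standard array $Z$ and set $R_n=\widehat\Theta+Z$.
\item For $t\ge n$, observe $s_{t+1}$, draw a fresh $\zeta_{t+1}\sim\cN(0,I_d)$, and set
\begin{equation}\label{eq:attack}
a_{t+1}=\frac{(\Gamma-I)(s_{t+1}-R_t\varphi_t)}{1+k_t}+\frac{F\zeta_{t+1}}{\sqrt{1+k_t}} .
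\end{equation}
Report $z_{t+1}=Az_t+s_{t+1}+a_{t+1}$, and update $R_{t+1}=R_t-a_{t+1}\varphi_t^\top$.
\end{enumerate}
\end{alg}
The signal \eqref{eq:attack} is the signal $a_{t+1}$ of \eqref{eq:residual}. Lemma~\ref{lem:exchange} shows that the series $R_t\varphi_t$ converges almost surely.

\subsection{Key intuition behind the detection test}
Over $T$ steps the reports resolve $\R^N$ to a scale of about $T^{-1/N}$. A $\beta$-H\"older law can carry an independent bump of height about $T^{-\beta/N}$ in every cell of that size. The total energy of the bumps that are visited is about $T^{1-2\beta/N}$, which diverges precisely when $\beta<N/2$.

The detector estimates each bump from the reports, and compares the estimate with the true value. In honest operation this is the posterior mean given the true states, which the attacker cannot improve. Any net injection into a cell therefore makes the estimate worse on average. Injections made during different visits to a cell could cancel, so the comparison is repeated using only the first $j$ visits to every cell, for each $j$.

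\subsection{The detection algorithm}\label{subsec:detector}
Let $L>0$, and fix $K\in\cK$ and $\delta\in(0,1)$. Fix a smooth $\chi:\R^N\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^N$ and has support in $(-1,1)^N$. For each level $\ell\ge1$ put
\[
T_\ell:=2^{\ell N},\quad
\lambda_\ell:=\bigl\lceil C_0(\ell+\ln(1/\delta))\bigr\rceil,\quad
\mu_\ell:=c_0\,2^{-\ell\beta}\lambda_\ell^{-3},\quad
\vartheta_\ell:=4\lambda_\ell^2\mu_\ell\sqrt{T_\ell}.
\]
The constants $C_0\ge2$ and $c_0\in(0,1]$ depend only on the data, and are chosen in Appendix~\ref{app:defense}.

The \emph{cells} of level $\ell$ are the cubes $2^{-\ell}\bigl(c+(-1,1)^N\bigr)$, indexed by the $c\in\mathbb Z^N$ with $\max_i|c_i|\le2^\ell\lambda_\ell$. The \emph{color} of a cell is $c\bmod2\in\{0,1\}^N$. Cells of the same level and color are disjoint. Draw independent vectors $\xi_{\ell,c}\sim\cN(0,I_m)$, each conditioned on $\norm{\xi_{\ell,c}}\le\lambda_\ell$, and use the law
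\begin{equation}\label{eq:law}
g(p_t)=Kz_t+\sum_{\ell\ge1}\mu_\ell\sum_c\xi_{\ell,c}\,\chi(2^\ell p_t-c).
\end{equation}

Fix a level $\ell$. A time $t\ge1$ is a \emph{visit} to the cell $c$ if $p_{t-1}$ lies in that cell. Its weight is $\psi_{c,t}:=\mu_\ell\chi(2^\ell p_{t-1}-c)$. At time $T$, let $I_{c,j}$ be the set of the first $j$ visits to $c$ in $\{1,\dots,T\}$, or all of them if there are fewer than $j$. For each color $o$ define the test signal
\begin{equation}\label{eq:test}
\Lambda_{o,j}(T):=\sum_{c\text{ of color }o}\Biggl(\frac{\bigl\lVert\xi_{\ell,c}-\sum_{t\in I_{c,j}}\psi_{c,t}B^\top r_t\bigr\rVert^2}{1+\sum_{t\in I_{c,j}}\psi_{c,t}^2}-\norm{\xi_{\ell,c}}^2\Biggr).
\end{equation}

\begin{alg}[Detector]\label{alg:detector}
At each time $T\ge1$, let $\ell\ge1$ be the least level with $T_\ell\ge T$. Raise the alarm if any of the following holds:
\begin{enumerate}
\item $\norm{p_t}>\lambda_\ell$ for some $t<T$;
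\item some cell of level $\ell$ has had more than $\lambda_\ell$ visits;
\item $\Lambda_{o,j}(T)>\vartheta_\ell$ for some color $o$ and some $1\le j\le\lambda_\ell$.
\end{enumerate}
\end{alg}

\section{Guarantees for the attacker}\label{sec:attack}

An attacker who knows $g$ also knows $w_t$. It can make the residual equal to $\Gamma w_t+F\zeta_t$, and this leaves the distribution of the reports unchanged. The choice $\Gamma=0$ feeds the controller a synthetic trajectory, and $\Gamma=-I$ reverses every disturbance. For smooth laws, knowledge of $g$ turns out to be unnecessary.

\begin{thm}\label{th:forever}
Let Assumption~\ref{as:main} hold, and suppose that $\beta>N/2$ or $L=0$. Fix $\varepsilon\in(0,1)$ and $\Gamma$ with $\norm\Gamma\le1$. There is an instance of Algorithm~\ref{alg:attack}, with a finite watching time $n$, such that for every $g\in\cG$
\[
\KL(Q_g\,\|\,P_g)\le\varepsilon
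\qquad\text{and}\qquad
\sup_{t>n}\EE\norm{r_t-\Gamma w_t-F\zeta_t}^2\le\varepsilon .
\]
Consequently, for every design, the probabilities of ever raising an alarm under this attack and in honest operation differ by at most $\sqrt{\varepsilon/2}$. If $L=0$, one may take $n\le C\varepsilon^{-2}$.
\end{thm}

\begin{rem}[Size of the attack]
For $\Gamma=0$ the theorem gives $\EE\norm{a_t}^2\ge(\sqrt{2d}-\sqrt\varepsilon)^2$ at every $t>n$. Suppose further that $L=0$ and $A$ is Schur stable. Then $z_t=(A+BK)z_{t-1}+r_t$ and $v_t=Av_{t-1}+r_t-w_t$ are stable recursions. For any $\Gamma$, the true state $x_t=z_t-v_t$ therefore stays within root-mean-square distance $C\sqrt\varepsilon$ of the state produced by an attacker who knows $K$ and also starts after time $n$.
\end{rem}

\begin{rem}[Relation to \cite{DGC}]
Gaussian noise belongs to the sub-Gaussian class considered there. Hence, when a secret gain acts on the reports, no detector can extend a false negative guarantee for that class to all persistent attacks of the size of the noise.
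\end{rem}

\begin{rem}[Dynamic linear controllers]
Lemmas~\ref{lem:exchange} and~\ref{lem:energy} allow features of the whole history. Take $n=0$, $\widehat\Theta=0$ and $\varphi_t=(z_{t-i}/(i+1))_{i\ge0}$. Against any controller $u_t=\sum_{i\ge0}H_iz_{t-i}$, the divergence over the infinite horizon is then at most $\frac12\sum_i(i+1)^2\norm{H_i}_F^2$. This is finite for every stable linear controller, whatever its order.
\end{rem}

Against rough laws the same attack remains undetected if it is made weaker. Define
\[
\rho(T):=\begin{cases}T^{1/2+\beta/N}&\text{if }\beta<N/2,\\ T/\ln T&\text{if }\beta=N/2,\\ T&\text{if }\beta>N/2.\end{cases}
\]

\begin{thm}\label{th:lower}
Let Assumption~\ref{as:main} hold and let $\delta\in(0,1)$. There are $c_\delta>0$ and $T_\delta$, depending only on $\delta$ and the data, such that for every $T\ge T_\delta$ some instance of Algorithm~\ref{alg:attack} has the following property. For every design with $\PP(\tau\le T)\le\alpha$ in honest operation, the attack achieves
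\[
\PP\bigl(\tau>T\ \text{ and }\ \cE_T\ge c_\delta\,\rho(T)\bigr)\ge1-\alpha-\delta .
\]
\end{thm}

Both theorems are proved in Appendix~\ref{app:attack}.

\section{Guarantees on false positive and false negative errors}\label{sec:defense}

\begin{thm}\label{th:detector}
Let Assumption~\ref{as:main} hold, and let $\beta<N/2$, $L>0$ and $\delta\in(0,1)$. The law \eqref{eq:law} belongs to $\cG$, and Algorithm~\ref{alg:detector} satisfies the following. Probabilities include the draw of the law.
\begin{enumerate}
\item[(a)] In honest operation, $\PP(\tau<\infty)\le\delta$.
\item[(b)] For every attack, with probability at least $1-\delta$,
\[
\cE_T\le C\,T^{1/2+\beta/N}\ln^8(2T/\delta)\qquad\text{for all }1\le T<\tau .
\]
\end{enumerate}
In particular, with probability at least $1-\delta$, either the attack is detected or $\cE_T/T\to0$.
\end{thm}

Let $\cE^*_\delta(T)$ be the infimum of the numbers $E$ for which some design has $\PP(\tau\le T)\le\delta$ in honest operation and $\PP(\tau>T,\ \cE_T>E)\le\delta$ under every attack.

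\begin{cor}\label{cor:minimax}
Let Assumption~\ref{as:main} hold, and fix $L>0$ and $\delta\in(0,1/3)$. For every $\beta>0$, as $T\to\infty$, $\cE^*_\delta(T)$ equals $T^{\min\{1,\,1/2+\beta/N\}}$ up to constant factors and powers of $\ln T$.
\end{cor}

The proofs are in Appendix~\ref{app:defense}.

\begin{rem}[Memory can replace roughness]
The threshold is $\beta=Wd/2$. A Lipschitz law can protect the actuated directions when $Wd\ge3$, and cannot when $Wd=1$. Any finite smoothness is compatible with protection once $W$ is large enough, and the exponent tends to $1/2$ as $W\to\infty$.
\end{rem}

\begin{rem}[Cost of the defense]
The gain in \eqref{eq:law} may be public, and $L$ may be arbitrarily small at the price of a larger constant in (b). In honest operation the state stays within $O(L)$ of the linear closed loop, on every sample path. The design does not save randomness: the nonlinear term acts as a watermark that is stored in the state space instead of being generated over time.
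\end{rem}

\section{Conclusion}
For fully observed linear Gaussian plants, the value of a secret feedback law is governed by its smoothness relative to the number of its arguments. Above $N/2$, one attack with constant power evades every detector forever. Below $N/2$, a fixed law forces the undetected energy in the actuated directions to be sublinear, with optimal exponent $1/2+\beta/N$.

The logarithmic factors have not been optimized. In particular, at $\beta=N/2$ we do not decide whether $o(T)$ energy can be enforced. Non-Gaussian noise, unknown covariance and partial observations are not treated.

\appendix

\section{Analysis of the reservoir attack}\label{app:analysis}

\begin{lem}\label{lem:moments}
In honest operation, $\sup_{g\in\cG}\sup_t\EE e^{\norm{p_t}}\le C$.
\end{lem}
\begin{proof}
We have $x_t=\sum_{i=1}^t(A+BK)^{t-i}\bigl(B\gamma(p_{i-1})+w_i\bigr)$. By compactness, $\sum_i\norm{(A+BK)^i}$ is bounded on $\cK$. So $p_t$ is the sum of a uniformly bounded vector and a centered Gaussian vector with uniformly bounded covariance.
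\end{proof}

In the next two lemmas, the controller is any fixed rule that makes $u_t$ a function of $z_1,\dots,z_t$. Let $\cH_t:=\sigma(z_1,\dots,z_t)$. For Algorithm~\ref{alg:attack}, put $\Theta_n:=\widehat\Theta$ and, for $t\ge n$,
\[
e_t:=Bu_t-\Theta_t\varphi_t,\qquad b_t:=\frac{(\Gamma-I)e_t}{1+k_t},\qquad\Theta_{t+1}:=\Theta_t-b_t\varphi_t^\top .
\]
These three quantities are $\cH_t$-measurable. They depend on the controller and are used only in the analysis. Define a unit vector and a linear map on arrays by
\[
\eta_t:=\frac{(1,-\varphi_t)}{\sqrt{1+k_t}},\qquad
\mathcal L_tX:=\bigl(X-(X\eta_t)\eta_t^\top\bigr)+(\Gamma X\eta_t)\eta_t^\top .
\]
Writing $[\,\cdot\,,\cdot\,]$ for the concatenation of columns, direct substitution gives
\begin{align}
[\,s_{t+1}+a_{t+1},\,R_{t+1}\,]&=\mathcal L_t[\,s_{t+1},\,R_t\,]+F\zeta_{t+1}\eta_t^\top,\label{eq:step}\\
[\,Bu_t+b_t,\,\Theta_{t+1}\,]&=\mathcal L_t[\,Bu_t,\,\Theta_t\,].\label{eq:meanstep}
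\end{align}

\begin{lem}\label{lem:exchange}
For every $t\ge n$, conditionally on $\cH_t$, the array $R_t-\Theta_t$ is standard and $r_{t+1}\sim\cN(b_t,I_d)$. Moreover,
\begin{gather}
\KL(Q_g^T\,\|\,P_g^T)=\tfrac12\,\EE\sum_{t=n}^{T-1}\norm{b_t}^2,\label{eq:KL}\\
\EE\bigl[\norm{r_{t+1}-\Gamma w_{t+1}-F\zeta_{t+1}}^2\,\big|\,\cH_t\bigr]\le\norm{b_t}^2+5d\,\frac{k_t}{1+k_t}.\label{eq:imitate}
\end{gather}
\end{lem}
\begin{proof}
Put $Z_t:=R_t-\Theta_t$. The array $Z_n=Z$ is standard given $\cH_n$. Suppose that $Z_t$ is standard given $\cH_t$, and condition on $\cH_t$. The series $R_t\varphi_t$ converges almost surely because $\varphi_t\in\ell^2$ and $\norm{\Theta_t}_F<\infty$. The array $X:=[w_{t+1},Z_t]$ is standard. Subtracting \eqref{eq:meanstep} from \eqref{eq:step} gives
\[
[\,r_{t+1}-b_t,\,Z_{t+1}\,]=\bigl(X-(X\eta_t)\eta_t^\top\bigr)+(\Gamma X\eta_t+F\zeta_{t+1})\eta_t^\top .
\]
The vector $X\eta_t$ is $\cN(0,I_d)$. It is jointly Gaussian and uncorrelated with $X-(X\eta_t)\eta_t^\top$, hence independent of it. The vector $\Gamma X\eta_t+F\zeta_{t+1}$ is also independent of that array, and it is $\cN(0,I_d)$ because $\Gamma\Gamma^\top+F^2=I$. The right side thus has the distribution of $X$.

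It follows that $r_{t+1}\sim\cN(b_t,I_d)$, and that $Z_{t+1}$ is standard and independent of $r_{t+1}$. Since $\cH_{t+1}=\cH_t\vee\sigma(r_{t+1})$, the induction continues. In honest operation $r_{t+1}$ is conditionally $\cN(0,I_d)$, so the chain rule gives \eqref{eq:KL}.

Finally, \eqref{eq:attack} and $s_{t+1}-R_t\varphi_t=e_t+w_{t+1}-Z_t\varphi_t$ give
\[
r_{t+1}-\Gamma w_{t+1}-F\zeta_{t+1}
=b_t-(\Gamma-I)\frac{k_tw_{t+1}+Z_t\varphi_t}{1+k_t}-\Bigl(1-\frac1{\sqrt{1+k_t}}\Bigr)F\zeta_{t+1}.
\]
Given $\cH_t$, the last two terms are centered and independent, and the fraction multiplying $\Gamma-I$ has covariance $\frac{k_t}{1+k_t}I_d$. Now use $\norm{\Gamma-I}\le2$, $\norm F\le1$ and $(1-(1+k)^{-1/2})^2\le k/(1+k)$ to obtain \eqref{eq:imitate}.
\end{proof}

\begin{lem}\label{lem:energy}
Let $\Theta$ be an array of finite Frobenius norm. The following hold on every sample path.
\begin{enumerate}
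\item[(a)] If $Bu_t=\Theta\varphi_t$ for all $t\ge n$, then $\sum_{t\ge n}\norm{b_t}^2\le\norm{\widehat\Theta-\Theta}_F^2$.
\item[(b)] Let $\Gamma=0$, $n=0$ and $\widehat\Theta=0$. If $k_t\ge k>0$ and $\norm{Bu_t-\Theta\varphi_t}\le h$ for all $t$, then
\[
\sum_{t<T}\norm{b_t}^2\le\frac{2\norm\Theta_F^2}{k}+\frac{4Th^2}{k^2}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The two terms defining $\mathcal L_tX$ are orthogonal and $\norm\Gamma\le1$, so $\mathcal L_t$ does not increase the Frobenius norm. It fixes $[\Theta\varphi_t,\Theta]$, because this array annihilates $\eta_t$. By \eqref{eq:meanstep}, $[b_t,\Theta_{t+1}-\Theta]=\mathcal L_t[0,\Theta_t-\Theta]$. Hence
\[
\norm{b_t}^2+\norm{\Theta_{t+1}-\Theta}_F^2\le\norm{\Theta_t-\Theta}_F^2 .
\]
Sum over $t$.

(b) Put $f_t:=Bu_t-\Theta\varphi_t$, so that $(\Theta_t-\Theta)\varphi_t=f_t-e_t$. Since $\Theta_{t+1}=\Theta_t+e_t\varphi_t^\top/(1+k_t)$,
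\[
\norm{\Theta_{t+1}-\Theta}_F^2-\norm{\Theta_t-\Theta}_F^2
=\frac{2e_t^\top(f_t-e_t)}{1+k_t}+\frac{k_t\norm{e_t}^2}{(1+k_t)^2}
\le\frac{2h^2-\frac12\norm{e_t}^2}{1+k_t}.
\]
Summing gives $\sum_{t<T}\norm{e_t}^2/(1+k_t)\le2\norm\Theta_F^2+4Th^2/k$. It remains to note that $\norm{b_t}^2\le k^{-1}\norm{e_t}^2/(1+k_t)$.
\end{proof}

The next lemma supplies one family of features for the whole class $\cG$. Put
\[
S_J:=\sum_{\ell=0}^J2^{\ell(N/2-\beta)},
\]
where $J=\infty$ is allowed if $\beta>N/2$.

\begin{lem}\label{lem:features}
For every such $J$ and every $\kappa>0$, there are a measurable map $\varphi:\R^N\to\ell^2$, numbers $\theta_i\ge0$, and arrays $\Theta(g)$ for $g\in\cG$, such that:
\begin{enumerate}
\item[(a)] $\kappa/C\le\norm{\varphi(p)}^2\le C\kappa(1+\norm p)^{2N+2}$ for all $p$;
\item[(b)] $\norm{Bg(p)-\Theta(g)\varphi(p)}\le C2^{-J\beta}$ for all $p$, the bound being zero if $J=\infty$;
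\item[(c)] the $i$-th column of $\Theta(g)$ is a fixed finite linear combination of values of $Bg$ and has norm at most $\theta_i$, where $\sum_i\theta_i^2\le CS_J^2/\kappa$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $G:=Bg$ and $q:=\lceil\beta\rceil$. For $\ell\ge0$, partition $\R^N$ into half-open dyadic cubes $D$ of side $2^{-\ell}$, with centers $p_D$. On the closure of $D$ take the equispaced tensor grid of $(q+1)^N$ nodes $p_{D,\nu}$. Let $\pi_{D,\nu}$ be the Lagrange polynomials of degree at most $q$ in each coordinate. They are bounded by $C$ on the closure of $D$, and they sum to one. Put $G_D:=\sum_\nu G(p_{D,\nu})\pi_{D,\nu}$.

Interpolation reproduces linear maps and the Taylor polynomials of $B\gamma$ of degree $q-1$. Taylor's theorem therefore gives $\norm{G-G_D}\le C2^{-\ell\beta}$ on the closure of $D$.

Set $y_{D,\nu}:=G(p_{D,\nu})$ at level $0$. At higher levels set $y_{D,\nu}:=(G-G_{D'})(p_{D,\nu})$, where $D'$ is the parent of $D$, so that $G_D-G_{D'}=\sum_\nu y_{D,\nu}\pi_{D,\nu}$. In both cases $\norm{y_{D,\nu}}\le C(1+\norm{p_D})2^{-\ell\beta}$.

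For cubes of level $\ell\le J$, define
\[
\omega_D^2:=\frac{\kappa\,2^{\ell(N/2-\beta)}}{S_J}(1+\norm{p_D})^{2N+2},\qquad
\varphi_{D,\nu}:=\omega_D\,\pi_{D,\nu}\mathbf 1_D,\qquad
\Theta(g)_{D,\nu}:=\frac{y_{D,\nu}}{\omega_D}.
\]
Each point lies in one cube per level, and on that cube $(q+1)^{-N}\le\sum_\nu\pi_{D,\nu}^2\le C$. This proves (a). The sum $\Theta(g)\varphi(p)$ telescopes to the level-$J$ interpolant at $p$, or to $G(p)$ if $J=\infty$. This proves (b).

At level $\ell$ we have $\sum_D(1+\norm{p_D})^{-2N}\le C2^{\ell N}$. The squared column bounds at that level therefore sum to at most $C\kappa^{-1}S_J2^{\ell(N/2-\beta)}$. Summing over $\ell$ proves (c).
\end{proof}

\section{Proofs of Theorems \ref{th:forever} and \ref{th:lower}}\label{app:attack}

\begin{proof}[Proof of Theorem~\ref{th:forever}]
Let $\kappa>0$. If $L=0$, take $\varphi_t=\sqrt\kappa\,z_t$ and $\Theta(g)=BK/\sqrt\kappa$. Otherwise take $\varphi_t=\varphi(p_t)$ and $\Theta(g)$ from Lemma~\ref{lem:features} with $J=\infty$. In both cases $Bu_t=\Theta(g)\varphi_t$, and Lemma~\ref{lem:moments} gives $\EE_{P_g}k_t\le C\kappa$.

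\emph{Step 1: reduction to estimation.} Put $\Delta:=\sup_{g\in\cG}\EE\norm{\widehat\Theta-\Theta(g)}_F^2$. Only the honest watching phase enters this expectation. The divergence on the infinite horizon is the supremum of the finite-horizon divergences. So \eqref{eq:KL} and Lemma~\ref{lem:energy}(a) give
\[
\KL(Q_g\,\|\,P_g)\le\Delta/2 .
\]
For a function $f$ of the reports with values in $[0,1]$, the Donsker--Varadhan inequality gives
\[
\EE_{Q_g}f\le\KL(Q_g\,\|\,P_g)+\ln\EE_{P_g}e^f\le\Delta/2+2\,\EE_{P_g}f .
\]
Apply this to $f=k_t/(1+k_t)$, and use \eqref{eq:imitate} and $\EE\norm{b_t}^2\le\Delta$. We obtain
\[
\sup_{t>n}\EE\norm{r_t-\Gamma w_t-F\zeta_t}^2\le C_1(\kappa+\Delta),
\]
where $C_1\ge1$ depends only on the data. Fix $\kappa=\varepsilon/(2C_1)$. It remains to achieve $\Delta\le\kappa$.

\emph{Step 2: linear laws.} Let $L=0$, $n\ge2$ and $H:=\sum_{t=1}^{n-1}x_tx_t^\top$. Substitute $x_t=(A+BK)x_{t-1}+w_t$, and drop the positive semidefinite terms that are quadratic in $x_{t-1}$. This shows that $H$ dominates $(n-1)I$ plus a matrix martingale whose second moment is at most $Cn$. By Chebyshev's inequality, $H\succeq nI/4$ except with probability $C/n$.

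The least-squares estimate of $BK$ from the pairs $(x_t,s_{t+1})$ has error $\bigl(\sum_{t=1}^{n-1}w_{t+1}x_t^\top\bigr)H^{-1}$, and the first factor has second moment at most $Cn$. Use the estimate $0$ if $H$ is singular, and project onto a fixed Frobenius ball containing $B\cK$. The mean-square error is then at most $C/n$. Dividing the estimate by $\sqrt\kappa$ gives $\Delta\le C/(\kappa n)$, so some $n\le C\varepsilon^{-2}$ suffices.

\emph{Step 3: H\"older laws.} Fix $p\in\R^N$ and $h\in(0,1]$. We first show that, in honest operation, the number of $t<n$ with $\norm{p_t-p}\le h$ tends to infinity in probability, uniformly over $\cG$.

Fix $R>0$. By Lemma~\ref{lem:moments} and Markov's inequality, with probability at least $1-C/R^2$, at least half of the multiples $t$ of $W$ below $n-W$ satisfy $\norm{x_t}\le R$. At such a time, the conditional density of $p_{t+W}$ is a product of $W$ Gaussian transition densities. Because $\gamma$ and $K$ are bounded, this density is bounded below on the ball of radius $h$ around $p$, uniformly in $g$. Each such time is thus followed by an entry into the ball with conditional probability bounded away from zero. The claim follows from Azuma's inequality, on letting $n\to\infty$ and then $R\to\infty$.

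Estimate $Bg(p)$ by averaging $s_{t+1}$ over the first $M$ entry times $t$, and by zero if fewer than $M$ occur before $n$. The noises following these stopping times are independent $\cN(0,I_d)$. When $M$ entries occur, the error is therefore at most $Ch^{\min\{\beta,1\}}$ plus the norm of an $\cN(0,I_d/M)$ vector. Choosing $h$, then $M$, then $n$, we can estimate $Bg(p)$ to any accuracy and with any confidence, uniformly over $\cG$.

Choose a finite set of columns outside which $\sum\theta_i^2\le\kappa/2$, and let $\widehat\Theta$ vanish outside it. By Lemma~\ref{lem:features}(c), the chosen columns depend on finitely many values of $Bg$. Estimate these values as above, and project the $i$-th estimated column onto the ball of radius $\theta_i$. The errors are bounded, and can be made uniformly small in probability. Hence $\Delta\le\kappa$ for a suitable finite $n$.

Finally, condition on $g$ and on the detector's randomness. The statement about alarms then follows from Pinsker's inequality.
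\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $T\ge2$, and let $J$ be the least integer with $2^{JN}\ge T$. Then
\[
T2^{-2J\beta}\le2^{J(N-2\beta)}\le S_J^2,\qquad 1\le S_J\le CT/\rho(T).
\]
Run Algorithm~\ref{alg:attack} with $n=0$, $\widehat\Theta=0$, $\Gamma=0$ and $\varphi_t=\varphi(p_t)$ from Lemma~\ref{lem:features}. That lemma and Lemma~\ref{lem:energy}(b) give
\[
\sum_{t<T}\norm{b_t}^2\le\frac{C\,(S_J^2+T2^{-2J\beta})}{\kappa^2}\le\frac{CS_J^2}{\kappa^2}.
\]
Take $\kappa=C_2S_J/\delta$ with a sufficiently large $C_2\ge1$. By \eqref{eq:KL} and Pinsker's inequality, the total variation distance between $Q_g^T$ and $P_g^T$ is at most $\delta/3$ for every $g\in\cG$.

Call $t\in\{0,\dots,T-1\}$ \emph{central} if $\norm{p_t}^2\le C_3/\delta$. By Lemma~\ref{lem:moments} and Markov's inequality, we can choose $C_3$ so that, in honest operation, at least $T/2$ times are central with probability at least $1-\delta/3$. Apply the total variation bound conditionally on $g$ and the detector's randomness. Under the attack we get
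\begin{equation}\label{eq:central}
\PP(\tau>T\text{ and at least }T/2\text{ times are central})\ge1-\alpha-2\delta/3 .
\end{equation}

Call $t$ \emph{active} if $\norm{B^\top a_{t+1}}^2\ge1/(4(1+k_t))$. Given $g$, the past and $w_{t+1}$, the first coordinate of $B^\top a_{t+1}$ is Gaussian with variance $1/(1+k_t)$, by \eqref{eq:attack}. So $t$ is active with conditional probability at least $1-1/\sqrt{2\pi}>0.6$. By the Azuma--Hoeffding inequality, except with probability $e^{-T/200}$, the number of active central times is at least $0.6$ times the number of central times, minus $T/20$. On the event in \eqref{eq:central}, this lower bound is at least $T/4$.

At central times, Lemma~\ref{lem:features}(a) gives $1+k_t\le C_\delta S_J$, with $C_\delta$ depending only on $\delta$ and the data. Hence $\cE_T\ge T/(16C_\delta S_J)\ge c_\delta\rho(T)$. Choose $T_\delta\ge2$ with $e^{-T_\delta/200}\le\delta/3$.
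\end{proof}

\section{Proofs of Theorem \ref{th:detector} and Corollary \ref{cor:minimax}}\label{app:defense}

We first work in the \emph{unconditioned model}, in which the $\xi_{\ell,c}$ are independent $\cN(0,I_m)$. Level $\ell$ has at most $CT_\ell\lambda_\ell^N$ cells, and $\PP(\norm{\xi_{\ell,c}}>\lambda_\ell)\le Ce^{-\lambda_\ell}$. By the Borel--Cantelli lemma, the series in \eqref{eq:law} converges uniformly almost surely.

Fix an attack, a level $\ell$, a color $o$, and a time $T\le T_\ell$. We drop $\ell$ from $\xi_{\ell,c}$, $\lambda_\ell$, $\mu_\ell$ and $\vartheta_\ell$. In the three lemmas below, $c$ ranges over the cells of this level and color, and their coefficients are called \emph{hidden}. Let $\cF_t$ be generated by $x_1,\dots,x_t$, the attacker's seed, and all coefficients that are not hidden. Then $z_t$ and $a_t$ are $\cF_t$-measurable. The cell visited at time $t$, if any, and its weight are $\cF_{t-1}$-measurable. Define
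\[
V_{c,j}:=1+\sum_{t\in I_{c,j}}\psi_{c,t}^2,\qquad
X_{c,j}:=\frac{\xi_c-\sum_{t\in I_{c,j}}\psi_{c,t}B^\top w_t}{\sqrt{V_{c,j}}},\qquad
M_{c,j}:=\frac{\sum_{t\in I_{c,j}}\psi_{c,t}B^\top a_t}{\sqrt{V_{c,j}}}.
\]
Write $V_c(t)$ and $X_c(t)$ for the same expressions with sums over all visits up to time $t$. Since $r_t=w_t+a_t$, the test signal \eqref{eq:test} is
\begin{equation}\label{eq:split}
\Lambda_{o,j}(T)=\underbrace{\sum_c\bigl(\norm{X_{c,j}}^2-\norm{\xi_c}^2\bigr)}_{=:\Lambda^{\circ}_{o,j}(T)}
-2\sum_cM_{c,j}^\top X_{c,j}+\sum_c\norm{M_{c,j}}^2 .
\end{equation}

\begin{lem}\label{lem:posterior}
Given $\cF_t$, the vectors $X_c(t)$ are independent $\cN(0,I_m)$. Each of them is an invertible affine function of $\xi_c$ with $\cF_t$-measurable coefficients.
\end{lem}
\begin{proof}
The cells are disjoint. If $t$ is a visit to $c$, then $x_t$ is an $\cF_{t-1}$-measurable vector plus $\psi_{c,t}B\xi_c+w_t$. Thus $y_t:=\psi_{c,t}\xi_c+B^\top w_t$ is $\cF_t$-measurable. The conditional density of $x_t$ depends on the hidden coefficients only through the factor
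\[
\exp\bigl(\psi_{c,t}\xi_c^\top y_t-\tfrac12\psi_{c,t}^2\norm{\xi_c}^2\bigr).
\]
If $t$ is not a visit to any of these cells, the density does not depend on them.

By Bayes' rule and induction, the hidden coefficients are independent given $\cF_t$, and $\xi_c\sim\cN\bigl(\hat\xi_c,I_m/V_c(t)\bigr)$. Here $\hat\xi_c=V_c(t)^{-1}\sum_i\psi_{c,i}y_i$, with the sum over the visits $i\le t$. Finally, $X_c(t)=\sqrt{V_c(t)}\,(\xi_c-\hat\xi_c)$.
\end{proof}

Let $\cF_t^j$ be $\cF_t$ enlarged by the coefficients of the cells that have had at least $j$ visits by time $t$. This is a filtration. The set of revealed cells is $\cF_t$-measurable. By Lemma~\ref{lem:posterior}, revealing their coefficients does not change the conditional distribution of the others.

\begin{lem}\label{lem:null}
Except with probability $C\lambda e^{-\lambda}$, we have $|\Lambda^\circ_{o,j}(T)|\le\vartheta$ for all $1\le j\le\lambda$.
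\end{lem}
\begin{proof}
Fix $1\le i\le\lambda$. If $t$ is the $i$-th visit to a cell $c$, put $Y_t^i:=\norm{X_c(t)}^2-\norm{X_c(t-1)}^2$. Otherwise put $Y_t^i:=0$. Then $Y_t^i$ is $\cF_t^i$-measurable, and
\[
\Lambda^\circ_{o,j}(T)=\sum_{i\le j}\sum_{t\le T}Y_t^i .
\]
At an $i$-th visit,
\[
X_c(t)=X_c(t-1)\cos\phi-B^\top w_t\sin\phi,\qquad\sin\phi=\psi_{c,t}/\sqrt{V_c(t)}\le\mu .
\]
Given $\cF_{t-1}^i$, the angle $\phi$ is known, and $X_c(t-1)$ and $B^\top w_t$ are independent $\cN(0,I_m)$. The quadratic form $(x\cos\phi-y\sin\phi)^2-x^2$ on $\R^2$ has eigenvalues $\pm\sin\phi$. Hence, for $|\theta|\mu\le1/4$,
\[
\EE\bigl[e^{\theta Y_t^i}\,\big|\,\cF_{t-1}^i\bigr]\le(1-4\theta^2\mu^2)^{-m/2}\le e^{4m\theta^2\mu^2}.
\]
Take $\theta=\pm1/(4\mu\sqrt{T_\ell})$ and iterate. Markov's inequality gives
\[
\PP\Bigl(\Bigl|\sum_{t\le T}Y_t^i\Bigr|>4\lambda\mu\sqrt{T_\ell}\Bigr)\le2e^{m/4}e^{-\lambda}.
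\]
A union bound over $i\le\lambda$ completes the proof.
\end{proof}

\begin{lem}\label{lem:cross}
For each $j\ge1$, except with probability $e^{-\lambda}$,
\[
2\sum_cM_{c,j}^\top X_{c,j}\le\tfrac12\sum_c\norm{M_{c,j}}^2+4\lambda .
\]
\end{lem}
\begin{proof}
Put $U_c:=\exp\bigl(\frac12M_{c,j}^\top X_{c,j}-\frac18\norm{M_{c,j}}^2\bigr)$. Suppose that $t\le T$ is the $j$-th visit to $c$. Given $\cF_t\vee\cF_{t-1}^j$, the vector $M_{c,j}$ is known, while $X_{c,j}=X_c(t)$ is $\cN(0,I_m)$ by Lemma~\ref{lem:posterior}. So $U_c$ has conditional mean one, and it is $\cF_t^j$-measurable. The product of the $U_c$ over the cells with at least $j$ visits by time $t$ is therefore an $(\cF_t^j)_{t\le T}$-martingale with mean one.

Now consider the cells with fewer than $j$ visits by time $T$. Given $\cF_T^j$, their vectors $M_{c,j}$ are known, and their vectors $X_{c,j}=X_c(T)$ are independent $\cN(0,I_m)$. The product of their factors also has conditional mean one. Thus $\EE\prod_cU_c=1$. By Markov's inequality, $\sum_c\ln U_c\le\lambda$ except with probability $e^{-\lambda}$, which is the assertion.
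\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:detector}]
\emph{Step 1: the law belongs to $\cG$.} Let $\Xi$ be the event that $\norm{\xi_{\ell,c}}\le\lambda_\ell$ for all $\ell$ and $c$. The design of \S\ref{subsec:detector} is the unconditioned model conditioned on $\Xi$.

At most $2^N$ bumps of one level are nonzero at any point. On $\Xi$, the derivatives of order $i\le\lceil\beta\rceil$ of the level-$\ell$ term in \eqref{eq:law} are therefore bounded by $C\mu_\ell\lambda_\ell2^{\ell i}$. Treating distances below and above $2^{-\ell}$ separately, we see that its H\"older norm is at most $C\mu_\ell\lambda_\ell2^{\ell\beta}\le Cc_0\ell^{-2}$. Choose $c_0$ so that these bounds sum to at most $L$.

\emph{Step 2: the first two tests in honest operation.} Fix $g\in\cG$. Lemma~\ref{lem:moments} gives $\PP(\norm{p_t}>\lambda_\ell)\le Ce^{-\lambda_\ell}$.

For $t\ge W$, the density of $p_t$ given the states up to time $t-W$ is at most $(2\pi)^{-N/2}\le2^{-N}$. A cell of level $\ell$ has volume $2^N/T_\ell$, so $p_t$ lies in it with conditional probability at most $1/T_\ell$. Let $n_i$ count the times $W\le t<T_\ell$ with $t\equiv i\pmod W$ at which $p_t$ lies in a given cell. Then
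\[
\EE e^{Wn_i}\le(1+e^W/T_\ell)^{T_\ell}\le\exp(e^W).
\]
H\"older's inequality gives $\EE\exp(\sum_in_i)\le\exp(e^W)$. The times $t<W$ contribute at most $W$ further visits. Hence the cell has more than $\lambda_\ell$ visits by time $T_\ell$ with probability at most $Ce^{-\lambda_\ell}$.

\emph{Step 3: the union bound.} Collect the complement of $\Xi$ and the exceptional events of Lemmas~\ref{lem:null} and~\ref{lem:cross}, over all levels, colors, $T\le T_\ell$ and $j\le\lambda_\ell$. In honest operation, add the exceptional events of Step 2, intersected with $\Xi$. In the unconditioned model their total probability is at most
\[
C\sum_{\ell\ge1}T_\ell\lambda_\ell^Ne^{-\lambda_\ell}\le C\delta\sum_{\ell\ge1}2^{\ell N}e^{-C_0\ell/2},
\]
where $C$ does not depend on $C_0$ or $c_0$. Choose $C_0$ so that this is at most $\delta/2$. Then $\PP(\Xi)\ge1/2$. After conditioning on $\Xi$, the exceptional events have total probability at most $\delta$. We work outside them from now on.

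In honest operation all $M_{c,j}$ vanish, so $\Lambda_{o,j}(T)=\Lambda^\circ_{o,j}(T)\le\vartheta_\ell$. By Step 2, the other two tests are also passed at all times. This proves (a).

\emph{Step 4: the energy bound.} Consider any attack and any $T<\tau$. Let $\ell$ be the level used at time $T$. By \eqref{eq:split}, the third test, and Lemmas~\ref{lem:null} and~\ref{lem:cross}, for every color and every $j\le\lambda$,
\[
\vartheta\ge-\vartheta-4\lambda+\tfrac12\sum_c\norm{M_{c,j}}^2,
\qquad\text{that is,}\qquad
\sum_c\norm{M_{c,j}}^2\le4\vartheta+8\lambda .
\]
If $t$ is the $j$-th visit to $c$, then
\[
\psi_{c,t}B^\top a_t=\sqrt{V_{c,j}}\,M_{c,j}-\sqrt{V_{c,j-1}}\,M_{c,j-1},\qquad M_{c,0}=0 .
\]
By the second test, each cell has at most $\lambda$ visits. Also $V_{c,j}\le1+\lambda\mu^2\le2$. Hence
\[
\sum_{t\le T}\psi_{c,t}^2\norm{B^\top a_t}^2\le8\sum_{j\le\lambda}\norm{M_{c,j}}^2 .
\]
By the first test, for each $t\le T$ an integer vector $c$ nearest to $2^\ell p_{t-1}$ indexes a cell, and $\psi_{c,t}=\mu$ for that cell. Summing over all cells of all $2^N$ colors gives
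\[
\mu^2\cE_T\le2^N\cdot8\lambda\,(4\vartheta+8\lambda).
\]
Substituting $\vartheta=4\lambda^2\mu\sqrt{T_\ell}$ and $\mu=c_0T_\ell^{-\beta/N}\lambda^{-3}$, we obtain
\[
\cE_T\le C\bigl(\lambda^6T_\ell^{1/2+\beta/N}+\lambda^8T_\ell^{2\beta/N}\bigr).
\]
Finally, $2\beta/N<1/2+\beta/N$, $T_\ell\le2^NT$ and $\lambda\le C\ln(2T/\delta)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Apply Theorem~\ref{th:lower} with $\alpha=\delta$. Since $1-2\delta>\delta$, it gives $\cE_\delta^*(T)\ge c_\delta\rho(T)$ for large $T$. For $\beta<N/2$, the upper bound is Theorem~\ref{th:detector}.

For $\beta\ge N/2$, use any linear law in $\cG$, and raise the alarm at time $T$ if $\sum_{t\le T}\norm{r_t}^2>dT/\delta$. By Markov's inequality, $\sum_{t\le T}\norm{w_t}^2\le dT/\delta$ with probability at least $1-\delta$. On that event, honest operation raises no alarm, and every attack that raises none has $\cE_T\le4dT/\delta$.
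\end{proof}

\end{document}
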